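# Causal Effect Identifiability Is Undecidable for Latent Treatments with Unknown Noise and a Three-Valued Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) regression with a latent treatment assumes that the instrument shifts the treatment linearly and that only an injective transformation of the treatment is observed. Contrastive learning recovers such a treatment when the noise is Gaussian and the instrument moves every latent direction. We ask what the data say about a causal effect without these two assumptions. For finitely many integer-valued instrument vectors, non-atomic observations and outcome functions with a known bound, we characterize the effects attained by models that fit the data arbitrarily well. For a binary instrument and positive rational histogram data, this set is computed by linear programming. For a categorical instrument with three levels, we prove that no algorithm decides from such data whether the effect is identified. This holds even if the model is known to be correct and the identified set is known to be either one point or the whole a priori range. Whether the model fits at all is also undecidable. Finally, identifiability remains undecidable with Gaussian noise and smooth invertible mixing, when a nine-valued instrument moves two of five latent coordinates.

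## 1 Introduction

IV regression uses an exogenous variable to separate the effect of a treatment from hidden confounding [Newey and Powell, 2003]. Saengkyongam et al. [2024] and Anonymous [2025] study a version in which the treatment $Z=MA+V$ is hidden behind an unknown injective map $X=g(Z)$. Building on nonlinear ICA [Hyvärinen et al., 2019, Khemakhem et al., 2020], Anonymous [2025] shows that $\dim Z+1$ suitable instrument values determine $Z$ up to an affine map if $V$ is isotropic Gaussian and $M$ has full row rank. An analyst will seldom know that either condition holds.

Recovering $Z$ is only a means to an end. The underlying question is which causal effects are determined by the assumption that *some* representation makes the instrument act additively. Other causal models have complete answers to this question. An algorithm decides identifiability from a causal graph [Shpitser and Pearl, 2006]. Sharp bounds for discrete variables are computed by linear or polynomial programming [Balke and Pearl, 1997, Duarte et al., 2024]. Extending such general-purpose tools is a recognized challenge [Cinelli et al., 2025].

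We answer the question for finitely many integer-valued instrument vectors and bounded outcome functions. For non-atomic $X$, we first characterize the identified set, allowing limits of approximate fits, over all noise laws, mixings and latent dimensions (Theorem 2.3). For rational histogram data this gives convergent outer bounds, and a single linear program per endpoint if the instrument is binary.

Our main result is that the problem is undecidable for a categorical instrument with three levels (Theorem 3.1). Thus no checkable condition on the data is both necessary and sufficient for identification. That theorem keeps full rank and drops Gaussianity. Theorem 3.3 reaches the same conclusion with nine instrument values, keeping Gaussianity and smoothness and dropping full rank.

## 2 Identified Sets for Latent Treatments

### 2.1 Data Generating Process

The instrument $A$ takes values in a finite set $D\subset\mathbb Z^K$. Only conditional laws given $A$ matter, so we take $A$ uniform. A categorical instrument with $K+1$ levels and unrestricted shifts corresponds to $D=\{0,e_1,\dots,e_K\}$. A *model* is

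$$\mathcal S:\begin{cases}Z:=MA+V\\ X:=g(Z)\\ Y:=f(Z)+l(V)+\varepsilon\end{cases}\tag{1}$$

where $A,V,\varepsilon$ are independent and $\mathbb E[\varepsilon]=0$. The dimension $d$ of $Z$, the matrix $M$ and the law of $V$ are arbitrary. The mixing $g$ is an injective Borel map from a Borel set carrying $Z$ into a standard Borel space $\mathcal X$. The functions $f,l:\mathbb R^d\to[-1,1]$ are Borel.

Let $F:=f\circ g^{-1}$, extended by zero outside the image of $g$. Given two laws $\nu_0,\nu_1$ on $\mathcal X$, the target is the average causal effect

$$\theta(\mathcal S):=\mathbb E[Y\mid do(X\sim\nu_1)]-\mathbb E[Y\mid do(X\sim\nu_0)]=\int F\,d(\nu_1-\nu_0)\in[-2,2].$$

The *data* $P$ consist of the law $P_X$ of $X$ and the functions

$$\pi_a(x):=\mathbb P(A=a\mid X=x),\qquad r_a(x):=\mathbb E[Y\mid X=x,A=a]\in[-2,2].$$

Under (1), $Y-r_A(X)=\varepsilon$, so the only other observable is the unrestricted law of $\varepsilon$. We write $P_a$ for the law of $X$ given $A=a$, and $P^{\mathcal S}$ for the data generated by $\mathcal S$.

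The vector $\pi(x)$ is what an optimal contrastive classifier learns. We call

$$s(x):=\big(\pi_a(x),\,\pi_a(x)r_a(x)\big)_{a\in D}$$

the *signature* of $x$. It lies in a compact set $\Sigma\subset\mathbb R^{2|D|}$, on which we use the $\ell^1$ norm. The distance $\|P-P'\|$ is the total variation norm of the vector measure $s\,dP_X-s'\,dP'_X$.

**Definition 2.1** (Identified sets)**.** The *exact* and the *robust* identified sets are

$$\Theta_{\rm ex}(P):=\{\theta(\mathcal S):P^{\mathcal S}=P\},\qquad \Theta(P):=\{\lim_j\theta(\mathcal S_j):\|P^{\mathcal S_j}-P\|\to0\}.$$

Clearly $\Theta_{\rm ex}(P)\subset\Theta(P)$. The robust set accounts for the fact that a trained model only fits approximately.

**Assumption 2.2.** $P_X$ has no atoms, and $\nu_1-\nu_0$ has a bounded density $w$ with respect to $P_X$.

For computational statements we use *histogram instances*. Here $\mathcal X=\mathbb R^2$ and there are finitely many disjoint unit squares, called bins. The laws $P_a,\nu_0,\nu_1$ are carried by the bins and have a constant rational density on each bin, positive in the case of $P_a$. Each $r_a$ is a rational constant on each bin. Such an instance is a finite table and satisfies Assumption 2.2.

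### 2.2 Characterization of the Identified Set

A *lattice model* $L=(u,f,l)$ is a model with $M=I_K$ and $X=Z$ in which $V$ has a finitely supported mass function $u$ on $\mathbb Z^K$. Then $Z$ has mass function $\bar u(z)=|D|^{-1}\sum_a u(z-a)$, and the signature $s_L$ is given by

$$\pi_a(z)=\frac{u(z-a)}{\sum_{b\in D}u(z-b)},\qquad r_a(z)=f(z)+l(z-a).$$

Let $\mu_L$ be the law of $(s_L(Z),f(Z))$ on $\Sigma\times[-1,1]$. Let $\mathcal C$ be the weak closure of the set of all $\mu_L$. It depends only on $D$.

**Theorem 2.3.** *Under Assumption 2.2,*

$$\Theta(P)=\big\{\mathbb E[w(X)\Phi]\;:\;X\sim P_X,\ \ \mathrm{Law}(s(X),\Phi)\in\mathcal C\big\},\tag{2}$$

*where $\Phi$ ranges over $[-1,1]$-valued random variables coupled with $X$. This set is empty or a compact interval. Moreover:*

(i) *$\Theta(P)$ is unchanged if only models with $d=K$ and $M=I_K$ are allowed.*

(ii) *Suppose $\mathcal X=\mathbb R^p$ with $p\ge\max(K,2)$ and $P_X$ has a density. Then $\Theta(P)$ is unchanged if $g$ must be a smooth diffeomorphism of $\mathbb R^p$, $V$ must have a smooth positive density, and $f,l$ must be smooth.*

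*Proof Sketch:* Given any model, draw $J$ uniformly from a large box and reveal $J+A$. Away from the boundary of the box this says nothing about $A$, yet it splits the model into lattice models. Conversely, a lattice model can be laid out on $\mathcal X$ by matching signatures. Appendix A.1 gives the details.

### 2.3 Computing Bounds

**Proposition 2.4.** *For a histogram instance and $j\ge1$, one can compute a finite rational linear program whose value $\beta_j$ (equal to $-\infty$ if it is infeasible) satisfies:*

(i) *$t\le\beta_j+\|w\|_\infty/j$ for every $t\in\Theta(P)$;*

(ii) *if $\beta_j>-\infty$, some model has $\|P^{\mathcal S}-P\|\le1/j$ and $\theta(\mathcal S)=\beta_j$.*

*In particular $\beta_j\to\sup\Theta(P)$.*

With two instrument values no limit is needed, because the latent structure adds nothing to the independence of the residual from the instrument.

**Proposition 2.5.** *Let $D=\{0,1\}$, let Assumption 2.2 hold, and let $0<\pi_0(X)<1$ almost surely. Given $(X,\Phi)$, draw $A$ from $\pi(X)$. Then the constraint in (2) holds if and only if $U:=r_A(X)-\Phi$ lies in $[-1,1]$ and is independent of $A$. For a histogram instance, the endpoints of $\Theta(P)$, or its emptiness, are therefore computed by finite linear programs.*

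Both propositions are proved in Appendix A.2.

## 3 Undecidability of Causal Effect Identifiability

A *Wang tile* is a unit square with labelled sides. A finite set $\mathcal T$ of such tiles *tiles the plane* if translated copies can fill the square grid with equal labels on shared sides. No algorithm decides whether a given $\mathcal T$ tiles the plane [Berger, 1966].

### 3.1 Three Instrument Values and Unknown Noise

Call a model *simple* if $d=2$, $M=I_2$, $V$ has a positive piecewise constant density with exponential tails, and $g$ is piecewise affine, with countably many rectangular pieces.

**Theorem 3.1.** *Let $D=\{0,e_1,e_2\}$. From any finite set $\mathcal T$ of Wang tiles one can compute two histogram instances $P$ and $P'$, both with $r_a\equiv0$, with the following properties.*

(a) *$P$ is generated by a simple model. If $\mathcal T$ does not tile the plane, then $\Theta_{\rm ex}(P)=\Theta(P)=\{0\}$. If it does, then $\Theta_{\rm ex}(P)=\Theta(P)=[-2,2]$, and simple models attain every value.*

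(b) *If $\mathcal T$ tiles the plane, $P'$ is generated by a simple model. Otherwise $\inf_{\mathcal S}\|P^{\mathcal S}-P'\|>0$.*

*Hence it is undecidable whether the effect is identified, and undecidable whether the data fit the model. No algorithm approximates the sharp upper bound on all histogram instances with error less than $1$.*

*Proof Sketch:* The two shifts commute, so they organize the treatments into copies of $\mathbb Z^2$. The data describe the triangles $z-D$ of these grids but not how the triangles fit together. We encode three-colourings of the grid in the likelihood ratios. The colourings contain a switch that can be turned on only if $\mathcal T$ tiles the plane. Permuting the three colours at random makes the law of every triangle the same in both positions of the switch. With the switch off, $\nu_0$ and $\nu_1$ weight the grids equally and the instrument compares them. With the switch on, they live on different grids and the effect is unconstrained. The main step is to show that every approximately fitting model must assemble the triangles in the intended way. See Appendices A.3 and A.4.

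The theorem holds for every class of models between the simple ones and all of (1). In particular, it does not help to know $d$ and $M$. By Theorem 2.3(ii), the statements about $\Theta$ also hold when only smooth models are fitted. Since $r_a\equiv0$, part (b) concerns the law of $(A,X)$ alone.

If $\Theta(P)=\{0\}$, every model that fits well enough has a small effect. The required accuracy cannot be computed.

**Corollary 3.2.** *Let $D=\{0,e_1,e_2\}$. No computable function assigns to every histogram instance a rational $\delta>0$ such that, whenever $\Theta(P)=\{0\}$, every model with $\|P^{\mathcal S}-P\|\le\delta$ has $\theta(\mathcal S)<1$.*

### 3.2 Gaussian Noise and Smooth Mixing

Gaussian noise and smoothness do not remove the obstruction if some latent directions are not moved by the instrument.

**Theorem 3.3.** *Let $D=\{0,1,2\}^2$ and $\mathcal X=\mathbb R^5$. From any finite set $\mathcal T$ of Wang tiles one can compute a finite table that specifies, through fixed formulas, a smooth function $l_0$ and smooth densities $\nu_0,\nu_1$. The data $P$ generated by*

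$$V\sim\mathcal N(0,I_5),\qquad X=(A_1,A_2,0,0,0)+V,\qquad Y=l_0(V)+\varepsilon$$

*have the following properties.*

(a) *If $\mathcal T$ does not tile the plane, every model with non-degenerate Gaussian $V$ that generates $P$ has $\theta=0$.*

(b) *If $\mathcal T$ tiles the plane, every $t\in[-1,1]$ is the effect of a model that generates $P$ and has the same $M$, $V\sim\mathcal N(0,I_5)$, a smooth diffeomorphism $g$, and smooth $f,l$.*

*Hence exact identifiability is undecidable within the class of smooth Gaussian models.*

*Proof Sketch:* The colour permutations are now rotations of the three unmoved coordinates. These preserve the Gaussian law and can be interpolated smoothly. See Appendix A.5.

**A note on related work:** The closest mathematical results concern marginals of translation-invariant processes on $\mathbb Z^2$ [Goldstein et al., 2017, Wang and Navascués, 2018]. There, local configurations are observed and stationarity is assumed. Here the grid is hidden, and its presence has to be derived from likelihood ratios. We also need data that are exactly rational and exactly realizable whether or not a tiling exists. For this we borrow the colour permutation from the zero-knowledge proof of Goldreich et al. [1991].

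## 4 Discussion and Conclusion

For bounded outcome functions and histogram data, valid bounds on the effect of a latent treatment can always be computed and tightened. With a binary instrument the sharp robust bounds can be computed too. With three levels, no procedure can tell in general how far the current bounds are from sharp. Every checkable sufficient condition for identification in model (1) therefore misses some identified effects.

These are worst-case results. The instances in Theorem 3.1 have many bins and very large likelihood ratios, and we make no claim about typical instances. Our proofs do not cover continuous instruments or noisy mixing.

# Appendix

## A Theory

### A.1 Characterization of the Identified Set

Since signatures have norm at most $3$, the triangle inequality gives

$$\|P_X-P'_X\|\le\|P-P'\|,\qquad\int\|s-s'\|\,dP_X\le4\|P-P'\|.\tag{3}$$

The space $\Sigma\times[-1,1]$ is compact with diameter at most $8$, so the Wasserstein distance $W_1$ metrizes weak convergence on it. A finite mixture of laws $\mu_L$ is again of this form: translate the lattice models far apart and add their weighted mass functions. Thus $\mathcal C$ is compact and convex.

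Let $\mathcal C_n\subset\mathcal C$ be the closed convex hull of the $\mu_L$ with $u$ supported in $\Lambda_n:=\{1,\dots,n\}^K$. Let $\Delta$ be the $\ell^\infty$ diameter of $D$.

**Lemma A.1** (Reduction to lattices)**.** *For every model $\mathcal S$, the law $\mu_{\mathcal S}$ of $(s(X),F(X))$ is within total variation distance $K\Delta/n$ of $\mathcal C_n$. In particular $\mu_{\mathcal S}\in\mathcal C$.*

*Proof.* Put $\xi:=(1\{A=a\},Y1\{A=a\})_{a\in D}$. An injective Borel map has a Borel inverse, so $s(X)=\mathbb E[\xi\mid Z]$. Let $J$ be uniform on $\Lambda_n$ and independent of everything else. Set

$$W:=V-MJ,\qquad T:=J+A,\qquad\text{so that}\quad Z=W+MT.$$

Given $W$, the variables $A,J,\varepsilon$ are independent, $A$ is uniform, and $Y=f(W+MT)+l(W+MJ)+\varepsilon$. This is a lattice model with noise $J$, treatment $T$ and signature $\mathbb E[\xi\mid T,W]=\mathbb E[\xi\mid T,Z]$. Averaging over $W$, the law of $(\mathbb E[\xi\mid T,Z],f(Z))$ belongs to $\mathcal C_n$.

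If $t-D\subset\Lambda_n$, then $\mathbb P(T=t\mid A,V,\varepsilon)=n^{-K}$. The event $\{T=t\}$ is then independent of $(\xi,Z)$, and on it $\mathbb E[\xi\mid T,Z]=s(X)$. These events have total probability at least $1-K\Delta/n$. □

We use the following theorem of Dvoretzky et al. [1951]. Given finitely many finite non-atomic signed measures $\lambda_i$ and finitely many measurable functions $k_z\ge0$ that sum to one, there is a measurable partition $(E_z)$ with $\lambda_i(E_z)=\int k_z\,d\lambda_i$ for all $i,z$.

**Lemma A.2** (Realization)**.** *Let Assumption 2.2 hold, let $L=(u,f,l)$ be a lattice model, and let $(X,T)$ be a coupling of $P_X$ and $\bar u$. There is a model with $d=K$ and $M=I_K$ such that*

$$\|P^{\mathcal S}-P\|=\mathbb E\|s(X)-s_L(T)\|,\qquad\theta(\mathcal S)=\mathbb E[w(X)f(T)].$$

*In the setting of Theorem 2.3(ii), the pair $(P^{\mathcal S},\theta(\mathcal S))$ is a limit of the corresponding pairs for smooth models.*

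*Proof.* Consider the finitely many $z$ with $\bar u(z)>0$. Apply the theorem above to $k_z(x)=\mathbb P(T=z\mid X=x)$ and the measures $P_X$, $w\,dP_X$ and $\|s-s_L(z)\|\,dP_X$. In particular $P_X(E_z)=\bar u(z)$.

Let $V$ be the sum of a draw from $u$ and an independent uniform point of $[0,1)^K$. Extend $f$ and $l$ to be constant on unit cubes. By Kechris [1995, Theorem 17.41], any two non-atomic standard Borel probability spaces are Borel isomorphic. So we can let $g$ map the uniform law on $z+[0,1)^K$ isomorphically to $P_X(\cdot\mid E_z)$ on $E_z$. In this model $X\sim P_X$, and on $E_z$ the signature is $s_L(z)$ and $F=f(z)$. Both identities follow.

For the last claim fix $\eta>0$. The measures $P_X|_{E_z}$ are mutually singular and have densities. By inner regularity and approximation by step functions, there are finitely many pairwise disjoint closed cubes $Q_{z,i}$ and weights $c_{z,i}>0$ such that

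$$\sum_ic_{z,i}=\bar u(z),\qquad\sum_z\Big\|P_X|_{E_z}-\sum_ic_{z,i}\,\mathrm{Unif}(Q_{z,i})\Big\|\le\eta.$$

Append $p-K$ independent uniform coordinates to $V$, not moved by $A$. Cut the latent unit cube at $z$ into boxes of volumes $c_{z,i}/\bar u(z)$, and shrink each about its centre by the volume factor $1-\eta$.

For $p\ge2$, orientation-preserving affine maps between two finite families of disjoint closed boxes extend to a diffeomorphism of $\mathbb R^p$ (the disc theorem, Hirsch [1976, Section 8.3]). Let $g$ be such a diffeomorphism taking the shrunken boxes to the $Q_{z,i}$. The laws of $X$ restricted to the events $\{Z\in\text{cube }z\}$ differ from the measures $P_X|_{E_z}$ by at most $3\eta$ in total. So the data change by at most $9\eta$, and $F$ changes on a set of $P_X$-measure at most $3\eta$.

Finally, convolve $f$, $l$ and the density of $V$ with a Gaussian of vanishing variance. The density converges in $L^1$, and $f,l$ converge boundedly almost everywhere. Hence the data and the effect converge. □

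*Proof of Theorem 2.3.* Suppose $\|P^{\mathcal S_j}-P\|\to0$ and $\theta(\mathcal S_j)\to t$. Let $X\sim P_X$. Along a subsequence, $(s(X),w(X),F_j(X))$ converges in law. The first two components have a fixed law, so the limit can be written $(s(X),w(X),\Phi)$, and $t=\mathbb E[w(X)\Phi]$. By (3), the $W_1$ distance between $\mathrm{Law}(s(X),F_j(X))$ and $\mu_{\mathcal S_j}$ tends to zero. Lemma A.1 then gives $\mathrm{Law}(s(X),\Phi)\in\mathcal C$.

Conversely, suppose this law is in $\mathcal C$. Choose $\mu_L$ within $W_1$ distance $\eta$ of it. Gluing couplings gives $T\sim\bar u$ with

$$\mathbb E\|s(X)-s_L(T)\|+\mathbb E|\Phi-f(T)|\le\eta.$$

Lemma A.2 gives a model within $\eta$ of $P$ whose effect is within $\eta\|w\|_\infty$ of $\mathbb E[w(X)\Phi]$. This proves (2), (i) and (ii).

The admissible laws of $(s(X),w(X),\Phi)$ form a compact convex set, and $\Theta(P)$ is its image under a continuous linear map. □

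### A.2 Linear Programs

*Proof of Proposition 2.4.* By Lemma A.1, every element of $\mathcal C$ is within $W_1$ distance $8K\Delta/n$ of $\mathcal C_n$. By (3),

$$W_1(\mu_L,\mu_{L'})\le16\big(\|u-u'\|_1+\|f-f'\|_\infty+\|l-l'\|_\infty\big).$$

A lattice model supported in $\Lambda_n$ has finitely many relevant parameters. Taking $n$ large and a fine rational net, we can compute a finite set $H_j$ of rational lattice models whose mixtures come within $1/j$ of every element of $\mathcal C$.

The variables of the program are mixture weights $(\alpha_L)_{L\in H_j}$ and a coupling of the bin of $X$ with a pair $(L,T)$ of law $\alpha_L\bar u_L(z)$. It maximizes $\mathbb E[w(X)f_L(T)]$ subject to $\mathbb E\|s(X)-s_L(T)\|\le1/j$.

Claim (i) follows from (2) by gluing couplings. Claim (ii) is Lemma A.2 applied to the mixture. By (ii), every finite limit point of $(\beta_j)$ lies in $\Theta(P)$, and with (i) this gives convergence. □

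*Proof of Proposition 2.5.* Let $\mu$ be the law of $(s(X),\Phi)$ and $\mu_a:=2\pi_a\mu$ its law given $A=a$. Regard $U_a:=r_a-\Phi$ as a function on $\Sigma\times[-1,1]$.

**Necessity.** For continuous $h$, the function $\pi_ah(U_a)$ is continuous when set to zero at $\pi_a=0$. In a lattice model $U=l(V)$. So the integral of this function does not depend on $a$, and it vanishes if $h$ vanishes on $[-1,1]$. Both properties pass to $\mathcal C$.

**Sufficiency.** We are given that $U_0$ under $\mu_0$ and $U_1$ under $\mu_1$ have the same law on $[-1,1]$. Define a right kernel and a left kernel by

$$W_{i+1}\sim\mu_1\big(\cdot\mid U_1=U_0(W_i)\big),\qquad W_{i-1}\sim\mu_0\big(\cdot\mid U_0=U_1(W_i)\big).$$

Let $J$ be uniform on $\{1,\dots,n\}$. Given $J=t$, draw $W_t\sim\mu_0$ and run the two kernels to obtain $W=(W_1,\dots,W_{n+1})$. Since $\mu_0$ and $\mu_1$ are equivalent, induction shows that each $W_i$ has a law absolutely continuous with respect to $\mu$, and that $U_1(W_{i+1})=U_0(W_i)\in[-1,1]$ almost surely.

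Given $J=t-1$, the variables $W_{t-1}$ and $W_t$ are conditionally independent given this common value. So the same law of $W$ results from drawing $W_t\sim\mu_1$ and running the two kernels.

Consider the model with $V=(J,W)$ and $Z=(J+A,W)$, in which $f(t,W)$ is the $\Phi$-coordinate of $W_t$ and $l(t,W)=U_0(W_t)$. Condition on $J+A=t$ with $2\le t\le n$. By the previous paragraph, $W_t\sim\mu$ and the posterior of $A$ given $W$ is $\pi(W_t)$. Also $f(t,W)+l(t-a,W)=r_a(W_t)$. Thus $\mu_{\mathcal S}$ is within $1/n$ of $\mu$ in total variation, and Lemma A.1 gives $\mu\in\mathcal C$.

**Finiteness.** Let $m$ be a common denominator of the values $r_a$, and let $\zeta$ be an independent uniform variable on $[0,1)$. Replacing $\Phi$ by $\lfloor m\Phi+\zeta\rfloor/m$ replaces $U$ by $-\lfloor\zeta-mU\rfloor/m$. This preserves the bounds, the independence and the objective. So $\Phi$ may be restricted to a finite grid. The constraints are then linear in the joint probabilities of the bin and $\Phi$. □

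### A.3 Encoding Tilings by Colourings

A *block* is a $3\times3$ square of sites in $\mathbb Z^2$. A *wiring* of period $N\ge10$ is an $N\mathbb Z^2$-periodic subgraph of the square grid whose edges are periodically marked "$=$" or "$\ne$". Its vertices are the *active* sites. We require that the active sites of each block, if any, lie in the union of one row and one column, and induce in the wiring a tree with at most one "$\ne$" edge.

A colouring $c:\mathbb Z^2\to\{0,1,2,3\}$ is *valid* if it vanishes exactly on the inactive sites and respects all marks. Validity on a subset is defined in the same way. The group $S_3$ permutes the colours $1,2,3$ and fixes $0$. The requirement on blocks has the following consequence:

$$\text{each block has a valid colouring, unique up to the action of }S_3.\tag{4}$$

**Lemma A.3.** *From $\mathcal T$ one can compute a wiring $\mathsf W$ of some period $N$, active sites $p_0,p_1\in\{1,\dots,N-1\}^2$, and an $N\mathbb Z^2$-periodic valid colouring $c^0$ with $c^0(p_0)=c^0(p_1)=1$, such that:*

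(i) *if $\mathcal T$ does not tile the plane, every valid colouring has $c(p_0)=c(p_1)$;*

(ii) *if $\mathcal T$ tiles the plane, some valid colouring equals $1$ on $p_0+N\mathbb Z^2$ and $2$ on $p_1+N\mathbb Z^2$.*

*One can also compute a wiring $\mathsf W'$ that has a valid colouring if and only if $\mathcal T$ tiles the plane.*

*Proof.* We use two standard gadgets for proper three-colouring [Garey et al., 1976].

- **Formula gadget.** From a Boolean formula one can compute a finite graph containing a triangle *true*, *false*, *base* and, for each variable, a vertex adjacent to *base*. A proper colouring of these vertices extends to the graph exactly when the truth assignment it describes satisfies the formula.
- **Crossover gadget.** There is a plane graph with four terminals on its outer face such that a colouring of the terminals extends exactly when opposite terminals have equal colours.

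Encode the side labels of $\mathcal T$ as bit strings. Take the formula "if *switch* is true, then the four side strings form a tile of $\mathcal T$". Place a copy of its gadget in each unit square, with all edges marked "$\ne$". Use "$=$" edges to join *true*, *false*, *base* and *switch* to their copies in adjacent squares, and to join the two copies of each bit of a shared side.

The switch now has the same value everywhere. Setting all variables to false gives a periodic colouring. A colouring with the switch true exists exactly when $\mathcal T$ tiles the plane.

Draw this graph periodically, with polygonal edges in general position, and modify it periodically as follows.

1. Subdivide edges, giving each subdivided "$\ne$" edge exactly one "$\ne$" piece, so that only "$=$" edges cross and each does so at most once.
2. Replace each crossing pair by a crossover gadget.
3. Replace each vertex of degree above three by a tree of "$=$" edges of maximum degree three.
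4. The graph is now plane with maximum degree three. Redraw it on a sufficiently fine square grid, with edges following internally disjoint grid paths. Only one period must be drawn, so a drawing can be found by search.
5. Refine the grid by a factor of ten and identify it with $\mathbb Z^2$, placing the coarse vertices at $(1,1)+10\mathbb Z^2$. Mark all drawn unit edges "$=$", except one on each "$\ne$" path, chosen next to the midpoint of a coarse edge.

Each step preserves the possible colourings of the original vertices, and periodic colourings extend periodically.

A block that contains a coarse vertex meets the drawing in "$=$" paths issuing from that vertex, or not at all. Any other block meets at most one coarse edge, in its interior. So we have a wiring. Let $p_0$ and $p_1$ be the copies of *false* and *switch* in $\{1,\dots,N-1\}^2$, and name the colours so that *false* is $1$ and *true* is $2$.

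For $\mathsf W'$, use the formula "the four side strings form a tile of $\mathcal T$". □

### A.4 Undecidability with Three Instrument Values

*Proof of Theorem 3.1.* Steps 1 to 4 apply to any wiring. The instances $P$ and $P'$ are those of $\mathsf W$ and $\mathsf W'$.

**Step 1: the data.** A *label* is a pair of a position in $(\mathbb Z/N)^2$ and a colour in $\{0,1,2,3\}$. Number the labels $1,\dots,4N^2$, with the four labels of each position consecutive. Give the $i$-th label the code $\kappa=100\cdot4^i$. Positions in labels are always read modulo $N$. Put

$$\psi(n):=-|\lfloor n_1/N\rfloor|-|\lfloor n_2/N\rfloor|.$$

For each $z$, choose a valid colouring $\omega_z$ of the block $z-\{0,1,2\}^2$, periodically in $z$. For $(z,\sigma)\in\mathbb Z^2\times S_3$ and $a\in D$ define

$$\lambda(a):=\big(z-a,\ \sigma\omega_z(z-a)\big),\qquad m_a(z,\sigma):=C^{-1}\,2^{\psi(z-a)+\kappa(\lambda(a))}.$$

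The sum over $\sigma$ depends only on $z-a$. Hence one constant $C$ makes all three $m_a$ probability mass functions.

Let $\delta_a:=\psi(z-a)-\psi(z)\in\{-1,0,1\}$. It vanishes when $z\bmod N\in\{1,\dots,N-1\}^2$. The *type* of $(z,\sigma)$ is $(z\bmod N,\sigma,\delta_{e_1},\delta_{e_2})$. Create one bin for each type that occurs. Let $P_a$ give it the total $m_a$-mass of that type, and put $r_a\equiv0$. These masses are computed by summing geometric series, so they are computable positive rationals.

Within a type the vectors $(m_a)_{a\in D}$ are proportional, and on its bin

$$\log_2(\pi_a/\pi_0)=\kappa(\lambda(a))-\kappa(\lambda(0))+\delta_a.\tag{5}$$

A difference of two distinct powers of four determines both powers. So the signature of a bin determines its three labels.

For $\mathsf W$, let $E_i$ be the union of the bins with $\lambda(0)=(p_i,1)$, and put $\nu_i:=P_0(\cdot\mid E_i)$. Then

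$$w=3\pi_0\Big(\frac{1_{E_1}}{P_0(E_1)}-\frac{1_{E_0}}{P_0(E_0)}\Big)\tag{6}$$

is a function of the signature. For $\mathsf W'$ put $\nu_0=\nu_1=P_0$.

**Step 2: every valid colouring generates the data.** Let $c$ be valid. Cut each square $n+[0,1)^2$ into six equal strips indexed by $S_3$. Let $V$ be uniform on strip $(n,\sigma)$ with probability $C^{-1}2^{\psi(n)+\kappa(n,\sigma c(n))}$, and let $Z=A+V$.

By (4) there is $\sigma_z\in S_3$ with $c=\sigma_z\omega_z$ on the block of $z$. Therefore

$$\mathbb P\big(Z\in\text{strip }(z,\sigma)\mid A=a\big)=m_a(z,\sigma\sigma_z).$$

For each type, let $g$ map the strips for which $(z,\sigma\sigma_z)$ has that type affinely onto consecutive rectangles filling its bin. Choose the areas proportional to the probabilities of the strips. These proportions do not depend on $a$, so $X\sim P_a$ given $A=a$.

For $t\in[-2,2]$, let $f=-t/2$ on strips with $\sigma(1)=1$ and $f=t/2$ on all others. Let $l=-f$. Since $f$ is $\mathbb Z^2$-periodic, $Y=\varepsilon$. This is a simple model that generates the data.

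Taking $c=c^0$ shows that $P$ is always generated. If $\mathcal T$ tiles the plane, $P'$ is generated too. In that case take for $\mathsf W$ the colouring of Lemma A.3(ii). Then $g^{-1}(E_0)$ consists of strips with $\sigma(1)=1$, and $g^{-1}(E_1)$ of strips with $\sigma(2)=1$. So $\theta=t$. This proves all claims in the tiling case.

**Step 3: approximate fits are accurate on large boxes.** Let $t$ belong to the robust identified set. By Theorem 2.3 there are lattice models $L_j=(u,f,l)$ with $\mu_{L_j}\to\mathrm{Law}(s(X),\Phi)$ and $t=\mathbb E[w(X)\Phi]$. We omit the index $j$, and $o(1)$ refers to $j\to\infty$, uniformly over sites.

Call a site $z$ *good* if $\bar u(z)>0$ and $s_L(z)$ is within $\eta_j$ of the signature of a bin. Choose $\eta_j\to0$ so slowly that the bad sites have $\bar u$-mass $o(1)$. For large $j$, a good site inherits unique labels $\lambda_z(a)$ and numbers $\delta_{z,a}$ from that signature. All bins have positive $\pi_a$, so (5) and $r_a\equiv0$ give, with $h:=\log_2u$,

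$$h(z-a)-h(z)=\kappa(\lambda_z(a))-\kappa(\lambda_z(0))+\delta_{z,a}+o(1),\tag{7}$$

$$f(z)+l(z-a)=o(1).\tag{8}$$

Draw $n\sim u$. For $a\in D$, the site $n+a$ is bad with probability at most $3\bar u(\text{bad})=o(1)$. At good sites, $u(z-a)/u(z)\in[1/C_1,C_1]$ for a constant $C_1$. Hence, uniformly over sets $B$,

$$\mathbb P(n+a\in B)\le C_1\mathbb P(n\in B)+o(1),\qquad\mathbb P(n\in B)\le C_1\mathbb P(n+a\in B)+o(1).$$

Applying these inequalities to translates of $B$ gives $\mathbb P(n+v\in B)\le C_1^{\|v\|_1}\mathbb P(n\in B)+o(1)$ for each fixed $v\in\mathbb Z^2$. Take $B$ to be the bad set. For each fixed $R$, with probability $1-o(1)$ all sites within $\ell^\infty$ distance $R+2$ of $n$ are good.

**Step 4: accurate boxes carry valid colourings.** Suppose all these sites are good, and let $z$ be within distance $R+1$ of $n$. Consider the identity

$$[h(z-e_1)-h(z-e_2)]+[h(z-e_1-e_2)-h(z-e_1)]+[h(z-e_2)-h(z-e_1-e_2)]=0.$$

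Evaluate the three brackets using (7) at $z$, $z-e_1$ and $z-e_2$ respectively. The total error is at most $4+o(1)$, and all codes are multiples of $100$, so the codes cancel exactly. A sum of three powers of four determines its terms. We obtain an equality of multisets:

$$\{\lambda_z(e_1),\ \lambda_{z-e_1}(e_2),\ \lambda_{z-e_2}(0)\}=\{\lambda_z(e_2),\ \lambda_{z-e_1}(0),\ \lambda_{z-e_2}(e_1)\}.$$

Two labels inherited by the same site have different positions. So no entry equals the entry in the same place on the other side, and only the two cyclic matchings are possible. Write $x_z$ for the position of $\lambda_z(0)$. The two matchings imply, respectively:

- **(I)** $\lambda_z(e_i)=\lambda_{z-e_i}(0)$, and hence $x_{z-e_i}=x_z-e_i$, for $i=1,2$;
- **(II)** $x_{z-e_1}=x_{z-e_2}=x_z$.

Put $\chi_z=1$ in case (I) and $\chi_z=0$ in case (II). For $z$ within distance $R$ of $n$, computing $x_z-x_{z-e_1-e_2}$ along the two paths gives

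$$\chi_ze_1+\chi_{z-e_1}e_2=\chi_ze_2+\chi_{z-e_2}e_1\pmod N.$$

Thus $\chi_z=\chi_{z-e_1}=\chi_{z-e_2}$, and the same case holds throughout the box of radius $R$ around $n$.

In case (II) the position is constant on the box. By (7) and the numbering of the labels, $h(z)-h(z-e_1)$ then has constant sign and absolute value at least $1$. So $u(n+Re_1)$ or $u(n-Re_1)$ is at least $2^Ru(n)$. Since $u$ sums to one, the sites $n$ with this property have total mass at most $2^{1-R}$.

In case (I) call $n$ *regular*. Translate the box so that its sites agree with their positions modulo $N$, and colour each site $z$ by the colour of $\lambda_z(0)$. By (I), this colouring agrees on each triangle $z-D$ with a permutation of $\omega_z$. Every grid edge lies in such a triangle, so the colouring is valid on the box. We have shown

$$\mathbb P(n\text{ is regular})\ge1-2^{1-R}-o(1).\tag{9}$$

**Step 5: the case without a tiling.** Suppose $\mathcal T$ does not tile the plane. By compactness and periodicity, $\mathsf W'$ has no valid colouring on any sufficiently large box. This contradicts (9), so $\Theta(P')=\emptyset$, which proves (b).

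Now consider $\mathsf W$. By compactness and Lemma A.3(i), for all large $R$ every valid colouring of the box of radius $R$ around $p_0$, or around $p_1$, has $c(p_0)=c(p_1)$. Let $B_i$ be the set of good sites with $\lambda_z(0)=(p_i,1)$, and let $v:=p_1-p_0$. If $n\in B_0$ is regular, then $n+v\in B_1$. If $n\in B_1$ is regular, then $n-v\in B_0$. By (9), the resulting pairs $(n,n+v)$ cover $B_0\cup B_1$ up to $u$-mass $2^{1-R}+o(1)$.

Join the two sites of a pair by a shortest grid path. Its positions stay in $\{1,\dots,N-1\}^2$, where $\delta_{z,a}=0$. By (I), equation (7) telescopes along the path. Equation (8), used at $z$ and at $z-e_i$, gives $f(z)-f(z-e_i)=o(1)$ for each step. Therefore

$$u(n+v)=(\gamma+o(1))\,u(n),\qquad f(n+v)=f(n)+o(1),\qquad\gamma:=2^{\kappa(p_1,1)-\kappa(p_0,1)}.$$

Sum over the pairs, let $j\to\infty$, and then let $R\to\infty$. This gives

$$\sum_{B_1}uf-\gamma\sum_{B_0}uf\to0,\qquad u(B_1)-\gamma\,u(B_0)\to0.$$

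Since $u=3\pi_0\bar u$, weak convergence gives $u(B_i)\to P_0(E_i)$. Hence $P_0(E_1)=\gamma P_0(E_0)$. Extending (6) to a continuous function on $\Sigma$, weak convergence also gives

$$t=\lim_j\left(\frac{\sum_{B_1}uf}{P_0(E_1)}-\frac{\sum_{B_0}uf}{P_0(E_0)}\right)=0.$$

So $\Theta(P)\subset\{0\}$. By Step 2, $\Theta_{\rm ex}(P)$ is non-empty, which proves (a). The remaining claims follow from Berger's theorem. □

*Proof of Corollary 3.2.* Suppose such a function exists. Given $\mathcal T$, compute the instance $P$ of Theorem 3.1(a), its $\delta$, and $\beta_j$ for some $j>\max(1/\delta,\|w\|_\infty)$. If $\mathcal T$ tiles the plane, Proposition 2.4(i) gives $\beta_j>1$. Otherwise Proposition 2.4(ii) gives $\beta_j<1$. This decides the tiling problem, a contradiction. □

### A.5 Undecidability with Gaussian Noise

*Proof of Theorem 3.3.* Use $\mathsf W$, $p_0$, $p_1$ and $c^0$ from Lemma A.3. The sets $z-D$ are now blocks. Write points of $\mathbb R^5$ as $(q,y)\in\mathbb R^2\times\mathbb R^3$.

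**The data.** For $\sigma\in S_3$, let $O_\sigma$ be its permutation matrix multiplied by its sign. The map $\sigma\mapsto O_\sigma$ is a homomorphism into $SO(3)$. Fix two non-zero smooth functions with values in $[0,1]$:

- $b$ on $\mathbb R^2$, supported within distance $1/4$ of the origin;
- $\rho$ on $\mathbb R^3$, supported within distance $1/4$ of $(1,2,3)$.

The six functions $\rho\circ O_\sigma$ have disjoint supports. For a site $n$, a colour $i$ and a valid colouring $c$, put

$$k(n,i):=\frac{i+(n_1\bmod3)+3(n_2\bmod3)}{22},$$

$$l_c(q,y):=\sum_{n\in\mathbb Z^2}b(q-n)\sum_{\sigma\in S_3}\rho(O_\sigma y)\,k(n,\sigma c(n)).$$

Then $l_c$ is smooth and $0\le l_c\le1/2$. Let $l_0:=l_{c^0}$ and $H(y):=\sum_{\sigma(1)=1}\rho(O_\sigma y)$. Let $\nu_i$ have density proportional to $b(q-p_i)H(y)e^{-\|y\|_2^2/2}$. The finite table consists of $p_0$, $p_1$ and one period of $c^0$.

**Proof of (b).** Let $c$ be the colouring of Lemma A.3(ii). By (4), $c=\sigma_zc^0$ on $z-D$ for some $\sigma_z\in S_3$. Since $SO(3)$ is connected, there is a smooth map $O:\mathbb R^2\to SO(3)$ that equals $O_{\sigma_z}^{-1}$ within distance $1/4$ of each $z\in\mathbb Z^2$. To obtain it, interpolate radially to the identity at distance $1/3$.

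Put $g(q,y):=(q,O(q)y)$. This is a diffeomorphism that preserves each law $\mathcal N((a,0),I_5)$. Substituting $\tau=\sigma\sigma_z$ in the definition of $l_c$ gives

$$l_c(q-a,y)=l_0(q-a,O(q)y)\qquad\text{for all }q,\ y\text{ and }a\in D.$$

So for any smooth $\varphi:\mathbb R^3\to[-1/2,1/2]$, the model with mixing $g$, $f(q,y)=\varphi(y)$ and $l(q,y)=l_c(q,y)-\varphi(y)$ generates $P$.

Within distance $1/4$ of $p_i$, the same substitution gives $H(O(q)y)=\sum_{\sigma(c(p_i))=1}\rho(O_\sigma y)$. Since $c(p_0)\ne c(p_1)$, these two functions of $y$ have disjoint compact supports. Choosing $\varphi=-t/2$ on the first and $\varphi=t/2$ on the second gives $\theta=t$.

**Proof of (a).** Take any non-degenerate Gaussian model that generates $P$. After an affine change of latent coordinates, $V\sim\mathcal N(0,I_d)$. Injective Borel maps preserve likelihood ratios, so for $a\in D$ and almost every latent point $\zeta$,

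$$\langle Ma,\zeta\rangle-\tfrac12\|Ma\|_2^2=\langle a,g(\zeta)_{1:2}\rangle-\tfrac12\|a\|_2^2.$$

Taking $a=e_1,e_2$ and comparing covariances under $A=0$ gives $M^\top M=I_2$. After a rotation we may write $\zeta=(q,y')$, with $Ma=(a,0)$ and $g(q,y')=(q,G(q,y'))$ almost everywhere. Equality of the regression functions reads

$$f(q,y')+l(q-a,y')=l_0\big(q-a,G(q,y')\big),\qquad a\in D.\tag{10}$$

For almost every $(q,y')$, equation (10) holds at $(q+z,y')$ for all $z\in\mathbb Z^2$. Fix such a point with $b(q)>0$. Write

$$f_z:=f(q+z,y'),\qquad y_z:=G(q+z,y'),\qquad\rho_z:=\sum_\sigma\rho(O_\sigma y_z).$$

Let $\tau_z$ index the non-zero term of the last sum, and choose it arbitrarily if there is none. Then (10) becomes

$$f_z+l(q+n,y')=b(q)\,\rho_z\,k(n,\tau_zc^0(n)),\qquad n\in z-D.$$

Let $z,z'$ be adjacent. For every $n$ in the intersection of their blocks,

$$f_z-f_{z'}=b(q)\big[\rho_z\,k(n,\tau_zc^0(n))-\rho_{z'}\,k(n,\tau_{z'}c^0(n))\big].\tag{11}$$

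The intersection is a $2\times3$ rectangle whose active sites lie in one row and one column. So it contains two inactive sites, and these have different values of $k(n,0)$. Applying (11) to both gives $\rho_z=\rho_{z'}$ and then $f_z=f_{z'}$. Thus neither $\rho_z$ nor $f_z$ depends on $z$.

If the common value of $\rho_z$ is positive, (11) also shows that the colourings $\tau_zc^0$ of adjacent blocks agree. They define a valid colouring of $\mathbb Z^2$, and Lemma A.3(i) gives $\tau_{p_0}(1)=\tau_{p_1}(1)$. Since $H(y_z)=\rho_z1\{\tau_z(1)=1\}$, we conclude that

$$H(y_{p_0})f_{p_0}=H(y_{p_1})f_{p_1}.$$

This also holds if the common value is zero. Finally, using the density of $\nu_i$ with respect to $P_0$,

$$\int F\,d\nu_i=C_2\iint b(q)\,H(y_{p_i})\,f_{p_i}\;dq\;\mathcal N(0,I_{d-2})(dy'),$$

with the same constant $C_2$ for $i=0,1$. Hence $\theta=0$. □

## B Related Work

Earlier results on latent shift models give sufficient conditions for recovering the representation. Anonymous [2025] and von Kügelgen et al. [2025] allow finitely many instrument values and assume Gaussian noise and a rank condition. Saengkyongam et al. [2024] allow analytic noise densities with non-vanishing characteristic function. They require full row rank, regular mixing, and an instrument whose support contains an open set. Berry and Haile [2018] study related simultaneous equations with instruments varying over an open set. Theorem 2.3 instead describes the robust identified set of a causal effect without distributional or rank conditions, for finite integer designs and bounded $f,l$.

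Several of our tools are classical. Summarizing an experiment by the law of its posterior follows Blackwell [1953]. The averaging in Lemma A.1 is a form of the transference principle [Calderón, 1968]. Wang and Navascués [2018] use similar averaging to approximate translation-invariant marginals by linear programs, and they prove that computing the exact energy per site is undecidable. The chain in Proposition 2.5 adapts the standard one-dimensional extension argument that they recall.

Undecidability of colouring periodic graphs goes back to Burr [1984]. Lemma A.3 is a version with the switch and the local rigidity that we need. Li [2023] proves, by different methods, that implication between conditional independence statements is undecidable. In that problem the variables and constraints are part of the input. In Theorem 3.1 the causal graph and the instrument are fixed, and the input consists only of the observed histograms and the two treatment distributions being compared.
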